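\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Entrywise Rates of Convergence of Spectral Methods\\ for Graphon Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal singular value thresholding (USVT) estimates the edge probabilities of a
H\"older graphon with vanishing mean-squared error, however small the smoothness index is.
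A link prediction, though, reads a single entry of the estimate. We ask how smooth the
graphon must be for every entry to be accurate.

For $\alpha$-H\"older graphons on $[0,1]^d$, with $n$ vertices and sparsity $\rho$
satisfying $n\rho=\Omega(\log n)$, we determine the worst-case error of USVT up to constant
factors in every entrywise $\ell_p$ norm, $2\le p\le\infty$. At the usual threshold, the
largest entrywise error has order
$\min\{1,\ (n\rho)^{-(2\alpha-d)/(4\alpha+2d)}+\log n/\sqrt{n\rho}\}$.
It vanishes if and only if $\alpha>d/2$ and $n\rho\gg\log^2 n$. For each $\alpha<d/2$ we
construct a single graphon $f\ge0.9$ for which USVT assigns probability zero to the link
between almost every vertex and its nearest latent neighbor, simultaneously at all
thresholds between the noise level and $o(n\rho)$. We also find the exact entrywise rates
for block models, positive semidefinite graphons and analytic graphons. The upper bounds
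come from an entrywise oracle inequality that requires no eigengap.
\end{abstract}

\section{Introduction}

Network models are often fitted in order to make decisions about particular pairs: whether
to suggest a contact, or whether to test two proteins for an interaction. A small error on
average over all pairs offers little protection here. The pairs that matter may form a
vanishing fraction of the whole, and the error may be concentrated on them.

We study this issue in the graphon model. Labels $x_1,\dots,x_n$ are drawn independently
from a probability space $(\calX,\mu)$, and a symmetric measurable function
$f:\calX^2\to[0,1]$ defines $M_{ij}=f(x_i,x_j)$ for $i\ne j$, with $M_{ii}=0$. Given the
labels, we observe a symmetric matrix $A$ with zero diagonal and independent entries
$A_{ij}\sim\mathrm{Bern}(\rho M_{ij})$, $i<j$. We measure an estimator $\hat M$ by
\[
R_p(f)=\E\Big(\frac1{n(n-1)}\sum_{i\ne j}|\hat M_{ij}-M_{ij}|^p\Big)^{1/p},
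\qquad
R_\infty(f)=\E\max_{i\ne j}|\hat M_{ij}-M_{ij}|.
\]

The case $p=2$ has been studied in depth. Minimax rates are given in \cite{GLZ15,KTV17}.
The standard efficient method is Chatterjee's USVT \cite{Cha15}. Xu \cite{Xu18} showed that
its mean-squared error is $O((n\rho)^{-2\alpha/(2\alpha+d)})$ for $\alpha$-H\"older graphons
in dimension $d$, $O(\log^d(n\rho)/(n\rho))$ for analytic graphons, and $O(k/(n\rho))$ for
$k$ blocks; the last bound is also in \cite{KV19}. Optimality properties of USVT are
investigated in \cite{LG24,CL24}.

Less is known about individual entries. For matrices of low rank, Abbe, Fan, Wang and Zhong
\cite{AFWZ20} give entrywise bounds that depend on the condition number. Tran and Vu
\cite{TV25} remove this dependence for matrices of small rank, by truncating at an observed
gap in the spectrum. The work closest to ours is that of Tang and Cape \cite{TC25}, who allow
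indefinite kernels of infinite rank and derive entrywise upper bounds for a truncation made
at an eigengap. USVT cuts the spectrum at a prescribed level, and smoothness guarantees no
gap there. Modell \cite{Mod24} treats noiseless positive definite kernel matrices under
hypotheses on their eigenfunctions, and leaves lower bounds open. Row-wise and entrywise
guarantees for neighborhood smoothing, which is not a spectral method, appear in
\cite{ZLZ17,AK26}. These results do not answer the following question:

\medskip
\emph{How smooth must a graphon be for USVT to estimate every edge probability?}
\medskip

We show that the critical smoothness is $d/2$, and we find the exact order of the
worst-case risk $R_p$ for all $p\ge2$. Above $d/2$, the largest error exceeds the
root-mean-squared error by the square root of the effective rank, apart from a noise term.
At or below $d/2$, a constant share of the worst-case mean-squared error can come from a
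sparse set of pairs, each of which is wrong by a constant. In particular, USVT is uniformly
entrywise consistent over Lipschitz graphons only in dimension one. The noise term is also
sharp. It shows that the usual threshold needs $n\rho\gg\log^2n$, even for graphons of rank
two.

Classical analysis offers noiseless precedents. By work of Hammerstein and Smithies, the
eigenfunction expansion of a Lipschitz kernel on an interval converges uniformly, whereas
continuity alone is not enough; see \cite{JT24}. Temlyakov \cite{Tem98} showed that keeping
the $r$ largest Fourier coefficients of a function can lose a factor $r^{1/2-1/p}$ in $L_p$;
see also \cite{KT03}. The same factor appears in our rates. In the present problem the basis
is itself estimated, and the eigenvectors near the threshold carry noise of the same order
as their signal.

The proofs have three ingredients. The first is a deterministic entrywise bound for
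thresholding. It uses a Neumann series, as in \cite{EBW18}, but never compares individual
eigenvectors. The second is a moment bound for the rows of a resolvent, proved by leaving
out one vertex in the spirit of \cite{AFWZ20}. The third, used for the lower bounds, is the
known fact that the identity matrix is entrywise close to a matrix of much smaller rank
(see \cite{Alo09}). A flat matrix can therefore be the difference of two matrices with the
same tall spikes, one of low rank and one of small norm. Thresholding keeps the first and
deletes the second, so the spikes no longer cancel.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm, $\|X\|_{\max}=\max_{ij}|X_{ij}|$, and $X_{i\cdot}$ for the $i$th row of $X$. For
functions, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $\mu$ or $\mu\otimes\mu$.
For a random scalar or vector, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. As in \cite{Xu18},
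$\lfloor\alpha\rfloor$ is the largest integer strictly below $\alpha$. Constants $c,C$, and
those implicit in $\lesssim$ and $\asymp$, may depend on $p$, on the smoothness parameters,
and on the margin $\delta$ introduced below. All bounds are asserted for sufficiently large
$n$.

\section{Main results}

Put $N=n\rho$ and assume throughout that $N\ge C_0\log n$ for a constant $C_0>0$. By
\cite[Lemma 2]{Xu18} there is a constant $\kappa\ge1$ such that, for every fixed symmetric
$M\in[0,1]^{n\times n}$ with zero diagonal, the event
\[
\calE=\{\|A-\rho M\|\le\kappa\sqrt N\}
\]
has probability at least $1-1/n$. Fix any such $\kappa$ and any $\delta>0$.

A \emph{rule with threshold $\tau$} is a measurable function $g$ such that $g(\lambda)=0$
for $|\lambda|<\tau$ and $|g(\lambda)-\lambda|\le\tau$ for all $\lambda$. Hard and soft
thresholding are examples. USVT proceeds as follows.
\begin{enumerate}
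\item Apply $g$ to the eigenvalues of $A$, obtaining $\hat A=g(A)$, and set
$\tilde M=\hat A/\rho$.
\item Clip the entries of $\tilde M$ to $[0,1]$, set the diagonal to zero, and return the
result $\hat M$.
\end{enumerate}
Our upper and lower bounds hold for each rule whose threshold satisfies
\begin{equation}\label{eq:tau}
\tau\ge(1+\delta)\kappa\sqrt N,\qquad t:=\tau/N\to0 .
\end{equation}
The usual choice is $\tau\asymp\sqrt N$, for which $t\asymp N^{-1/2}$. We will often use
the consequences
\begin{equation}\label{eq:basic}
t\ge N^{-1/2}\ge n^{-1/2},\qquad 1/\tau\le t,\qquad \rho/\tau\le n^{-1/2}.
\end{equation}

Let $\calT$ be the integral operator on $L^2(\mu)$ with kernel $f$. Denote its nonzero
eigenvalues by $\lambda_k$ and corresponding orthonormal eigenfunctions by $\phi_k$, chosen
so that $\lambda_k\phi_k(x)=\langle f(x,\cdot),\phi_k\rangle$ for every $x$. Define
\begin{gather*}
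f_t(x,y)=\sum_{|\lambda_k|>t}\lambda_k\phi_k(x)\phi_k(y),\qquad b(t)=\|f-f_t\|_\infty,\\
\Lambda(t)=1+\Big\|\sum_k\min\{1,\lambda_k^2/t^2\}\,\phi_k^2\Big\|_\infty .
\end{gather*}
The quantity $\Lambda$ is a pointwise effective rank, analogous to the maximal degrees of
freedom in kernel ridge regression \cite{Bac13}. Our first result compares each entry of
the estimate with $f_t$.

\begin{theorem}\label{thm:main}
There are $c,C>0$ depending only on $\delta$, and $n_0$ depending only on $\delta$ and $C_0$,
with the following property. Suppose $n\ge n_0$ and $b(t)+t\Lambda(t)\le n^{1/8}$. Then with
probability at least $1-1/n$ over the labels $x=(x_1,\dots,x_n)$, for all $i\ne j$ and
$2\le q\le c\tau$,
\[
\E\big[\,|\tilde M_{ij}-f_t(x_i,x_j)|^q\,\one_\calE\mid x\big]^{1/q}
\le C\Big(t\Lambda(t)+\frac q\tau+n^{-1/4}b(t)\Big).
\]
The same bound holds with a supremum, inside the expectation, over all rules with threshold
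in $[\tau,2\tau]$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every graphon, $R_\infty(f)\lesssim b(t)+t\Lambda(t)+(\log n)/\tau$.
\end{corollary}
\begin{proof}
Since $R_\infty\le1$, we may assume $b(t)+t\Lambda(t)\le1$ and $\log n\le c\tau$. Take
$q=\log n$. The expected maximum of $n^2$ random variables is at most $n^{2/q}=e^2$ times
their largest $L^q$ norm. Clipping does not increase any error, and the exceptional events
contribute at most $2/n\le 2t$.
\end{proof}

For example, the graphon $\min\{x,y\}$ and the periodic graphon $|x-y|$ simulated in
\cite{Xu18} have bounded eigenfunctions and $|\lambda_k|\asymp k^{-2}$. For both, the usual
threshold gives $R_\infty\lesssim N^{-1/4}+(\log n)/\sqrt N$. We now show that the corollary
is sharp on the standard graphon classes.

\subsection{Stochastic block model}

\begin{theorem}\label{thm:sbm}
Let $\mu$ be uniform on $\{1,\dots,k\}$, where $k$ may depend on $n$ and exceeds a constant
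$k_0(\delta)$. Then, with the supremum over all graphons on this space,
\[
\sup_fR_\infty(f)\asymp\min\Big\{1,\ kt+\frac{\log n}\tau\Big\}.
\]
\end{theorem}

At the usual threshold this is $\min\{1,(k+\log n)/\sqrt N\}$. Entrywise consistency thus
needs $k\ll\sqrt N$, while $k\ll N$ suffices in mean square.

\subsection{Smooth graphon}

From now on, in statements about smooth graphons, $\calX=[0,1]^d$ and $\mu$ is Lebesgue
measure. Following \cite{Xu18}, we impose smoothness in one variable at a time.

\begin{definition}
The class $\calH(\alpha,L)$ consists of the graphons such that, for all $x,x',y$,
\[
\sum_{|\nu|=\lfloor\alpha\rfloor}\frac1{\nu!}\,|\partial_x^\nu f(x,y)-\partial_x^\nu f(x',y)|
\le L\|x-x'\|_\infty^{\alpha-\lfloor\alpha\rfloor}.
\]
The class $\calH_+(\alpha,L)$ consists of its continuous members for which $\calT$ is
positive semidefinite. For $a>0$ and $L\ge1$, the analytic class $\calA(a,L)$ consists of the
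graphons with $|\partial_x^\nu f(x,y)|\le La^{|\nu|}\nu!$ for all $x,y$ and all
multi-indices $\nu$.
\end{definition}

\begin{theorem}\label{thm:holder}
For all $\alpha,L>0$,
\[
\sup_{f\in\calH(\alpha,L)}R_\infty(f)\asymp
\min\Big\{1,\ t^{\frac{2\alpha-d}{2\alpha+d}}+\frac{\log n}{\tau}\Big\}.
\]
For every fixed $2\le p<\infty$,
\[
\sup_{f\in\calH(\alpha,L)}R_p(f)\asymp
\begin{cases}
t^{\frac{2\alpha-d+2d/p}{2\alpha+d}}, & \alpha\ge d/2,\\[2pt]
t^{\frac{4\alpha}{p(2\alpha+d)}}, & \alpha\le d/2 .
\end{cases}
\]
\end{theorem}

At $p=2$ and $\tau\asymp\sqrt N$ both cases give the square root of the rate in
\cite{Xu18}, so the transition at $d/2$ is invisible in mean square. The condition
$N\gg\log^2n$ can be relaxed by tuning: if $\alpha>d/2$ and $N\gg\log n$, then
$\tau=\sqrt{N\log n}$ gives entrywise consistency. The condition $\alpha>d/2$ cannot be
relaxed in this way.

\begin{theorem}\label{thm:other}
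For positive semidefinite and analytic graphons,
\begin{align*}
\sup_{f\in\calH_+(\alpha,L)}R_\infty(f)&\asymp
\min\Big\{1,\ t^{\frac{\alpha}{\alpha+d}}+\frac{\log n}\tau\Big\},\\
\sup_{f\in\calA(a,L)}R_\infty(f)&\asymp
\min\Big\{1,\ t\log^{2d}(1/t)+\frac{\log n}\tau\Big\}.
\end{align*}
\end{theorem}

The first formula shows that the failure at low smoothness requires negative eigenvalues.
In the second, the power $2d$ comes from vertices near the corners of the cube.

\subsection{Translation invariant graphon}

The graphons behind the lower bounds above depend on $n$ and $\tau$. Our last result gives
a single graphon that defeats all thresholds at once, including those chosen from the data.
Let $j(i)\ne i$ be the vertex whose label is closest to $x_i$ in $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:fixed}
Let $\alpha<d/2$ and $L>0$. There is $f\in\calH(\alpha,L)$, depending only on $x-y$ and
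satisfying $f\ge0.9$, such that the following holds for every sequence $\bar\tau=o(N)$. With
probability tending to one, all but $o(n)$ vertices $i$ satisfy
\[
\hat M_{i,j(i)}=0\quad\text{for every rule with threshold in }
[(1+\delta)\kappa\sqrt N,\ \bar\tau].
\]
\end{theorem}

\section{Proofs}

Throughout, $W=A-\rho M$ and $\eta=\delta/(3+3\delta)$, so that
$\|W\|\le(1-3\eta)\tau$ on $\calE$.

\subsection{Proof of Theorem \ref{thm:main}}

We use two known inequalities. The first is \cite[Proposition 3.1]{GLZ00}. If $X_j$ are
independent centered vectors in a Euclidean space,
$\sigma^2=\sup_{\|v\|=1}\sum_j\E\langle v,X_j\rangle^2$ and $Q\ge2$, then
\begin{equation}\label{eq:moment}
\Big\|\sum_jX_j\Big\|_{L^Q}\le
C\Big[\Big(\sum_j\E\|X_j\|^2\Big)^{1/2}+\sqrt Q\,\sigma
+Q\Big(\sum_j\E\|X_j\|^Q\Big)^{1/Q}\Big].
\end{equation}
The second follows from Rudelson's inequality in the form \cite[Lemma 1]{Oli10}. Let
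$Y_1,\dots,Y_m$, $m\le n$, be i.i.d.\ vectors with $\|Y_1\|\le K$ and
$\Sigma=\E\,Y_1\otimes Y_1$. Then with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:rud}
\Big\|\sum_jY_j\otimes Y_j-m\Sigma\Big\|\le\frac n2\|\Sigma\|+CK^2\log n .
\end{equation}
Both constants are absolute. As \eqref{eq:rud} does not involve the dimension, it extends
to separable Hilbert spaces by finite-dimensional projection.

We begin with a deterministic lemma. Part (a) is standard, as in \cite[Lemma 1]{Xu18}, and
part (b) is its entrywise counterpart.

\begin{lemma}\label{lem:det}
Let $A=B+Z$ with $B,Z$ symmetric and $\|Z\|<\tau$. Let $U$ have orthonormal columns whose
span contains the range of $B$, and put
$\zeta_i=\sum_{m\ge0}\tau^{-m}\|(Z^mU)_{i\cdot}\|$. For every rule $g$ with threshold $\tau$,
\[
\textup{(a)}\quad\|g(A)-B\|_F^2\le8\tau^2\rank B,\qquad\qquad
\textup{(b)}\quad|g(A)_{ij}-B_{ij}|\le12\tau\zeta_i\zeta_j .
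\]
\end{lemma}
\begin{proof}
Weyl's inequality gives $\rank g(A)\le\rank B$. Also
$\|g(A)-B\|\le\|g(A)-A\|+\|Z\|\le2\tau$. This proves (a).

Let $P$ be the spectral projection of $A$ onto $\{|\lambda|\ge\tau\}$. Let $A^+$ be the
inverse of $A$ on the range of $P$ and zero on its complement, so $\|A^+\|\le1/\tau$.
Iterating the identity $P=BA^++ZPA^+$ gives
\[
P=\sum_{m\ge0}Z^m(BA^+)(A^+)^m .
\]
The matrix $BA^+=P-ZA^+$ has norm at most $2$ and equals $\Pi BA^+$, where $\Pi=UU^\top$.
Writing $u_i=\|U_{i\cdot}\|\le\zeta_i$, we get
\[
\|P_{i\cdot}\|\le2\zeta_i,\qquad\|(ZP)_{i\cdot}\|\le2\tau(\zeta_i-u_i).
\]
Hence $V=(I-\Pi)ZP$ satisfies
$\|V_{i\cdot}\|\le2\tau(\zeta_i-u_i)+\tau u_i\le2\tau\zeta_i$.

The symmetric matrix $D=AP-B$ has $\|D\|\le2\tau$ and $(I-\Pi)D=V=VP$. Therefore
\[
D=\Pi D\Pi+\Pi V^\top+VP,\qquad|D_{ij}|\le(2+2+4)\tau\zeta_i\zeta_j .
\]
Finally, $g(A)-AP=P(g(A)-A)P$ has $(i,j)$ entry at most $4\tau\zeta_i\zeta_j$ in absolute
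value.
\end{proof}

The next lemma bounds $\zeta_i$ when $M$ is fixed.

\begin{lemma}\label{lem:matrix}
Let $M$ be deterministic and write $\rho M=B+E$ with $B,E$ symmetric. Let $U$ be a
deterministic matrix as in Lemma \ref{lem:det}. Suppose
\[
\|E\|\le\eta\tau,\qquad\max_i\|E_{i\cdot}\|\le\tau\ell,\qquad\max_i\|U_{i\cdot}\|\le\ell .
\]
There are $c_1,C_1>0$ depending only on $\delta$ such that, for $2\le q\le c_1\tau$ and
all $i,j$,
\[
\big\|(\tilde M_{ij}-B_{ij}/\rho)\one_\calE\big\|_{L^q}\le C_1(tn\ell^2+q/\tau).
\]
This also holds for the supremum over all rules with threshold in $[\tau,2\tau]$.
\end{lemma}
\begin{proof}
Let $Z=W+E$ and $Q=2q$, and fix $z\in\mathbb C$ with $|z|=(1-\eta)\tau$. For
$S\subset\{1,\dots,n\}$ let $W_S,Z_S$ be the principal submatrices, let $U_S$ consist of the
rows of $U$ in $S$, and let $\calE_S=\{\|W_S\|\le\kappa\sqrt N\}$. On $\calE_S$ we have
$\|Z_S\|\le(1-2\eta)\tau$, so $G^S=(z-Z_S)^{-1}$ has norm at most $1/(\eta\tau)$. Put
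$Y^S=G^SU_S$ on $\calE_S$ and $Y^S=0$ otherwise, and define
\[
\Gamma=\max_S\max_{i\in S}\|Y^S_{i\cdot}\|_{L^Q}<\infty .
\]

Fix $i\in S$ and let $S'=S\setminus\{i\}$. Then $\calE_S\subset\calE_{S'}$, and on $\calE_S$
the Schur complement formula gives
\[
Y^S_{i\cdot}=G^S_{ii}\Big(U_{i\cdot}+\sum_{j\in S'}E_{ij}Y^{S'}_{j\cdot}
+\sum_{j\in S'}W_{ij}Y^{S'}_{j\cdot}\Big).
\]
We have $\|Y^{S'}\|\le1/(\eta\tau)$ and $\|Y^{S'}\|_F\le\ell\sqrt n/(\eta\tau)$. So the first
two terms in parentheses have total norm at most $\ell+\ell/\eta$. In the third, the
$W_{ij}$ are independent of $W_{S'}$ and satisfy $\E|W_{ij}|^Q\le\E W_{ij}^2\le\rho$. Apply
\eqref{eq:moment} conditionally on $W_{S'}$, regarding complex vectors as real ones, and
then take the $L^Q$ norm over $W_{S'}$. Since $\sqrt N\le\tau$, this yields
\[
\Gamma\le\frac C\tau\Big(\ell+\frac{\sqrt{\rho Q}}\tau+QN^{1/Q}\,\Gamma\Big).
\]
The function $Q\mapsto QN^{1/Q}$ is convex. At $Q=4$ it is at most $4N^{-1/4}\tau$, and at
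$Q=2c_1\tau$ it is at most $4c_1\tau$ for large $N$. For small $c_1$ the last term can
therefore be absorbed into the left side, giving
$\tau\Gamma\le C(\ell+\sqrt{\rho Q}/\tau)$ uniformly in $z$.

On $\calE$ we have $Z^mU=\frac1{2\pi\mathrm i}\oint z^m(z-Z)^{-1}U\,dz$, where the integral
is over $|z|=(1-\eta)\tau$. By Minkowski's inequality,
\[
\|\zeta_i\one_\calE\|_{L^Q}\le C\sum_{m\ge0}(1-\eta)^{m+1}
\Big(\ell+\frac{\sqrt{\rho Q}}\tau\Big)\le C\Big(\ell+\frac{\sqrt{\rho Q}}\tau\Big).
\]
The quantities $\zeta_i$ decrease when the threshold increases. Hence Lemma
\ref{lem:det}(b) bounds $|\hat A_{ij}-B_{ij}|$ by $24\tau\zeta_i\zeta_j$ for all rules with
threshold in $[\tau,2\tau]$. Cauchy--Schwarz and $\tau/\rho=tn$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\Lambda=\Lambda(t)\le n^{5/8}$. Set $s=\eta t/10$ and $e=f-f_s$. We have
$s^2\Lambda(s)\le t^2\Lambda$, and Cauchy--Schwarz gives
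$\|f_s-f_t\|_\infty\le t\Lambda(s)$. Thus
\[
\|e\|_\infty\le\beta:=b(t)+t\Lambda(s)\le Cn^{1/8}.
\]
For almost every $y$,
\[
\|e(y,\cdot)\|_2^2=\sum_{|\lambda_k|\le s}\lambda_k^2\phi_k(y)^2\le t^2\Lambda,
\qquad|f_s(y,y)|\le\sqrt{\Lambda(s)},
\]
where the second bound uses Cauchy--Schwarz and $\sum_k\lambda_k^2\phi_k(y)^2\le1$.

Let $\Phi$ be the matrix with rows $(\phi_k(x_i))_{|\lambda_k|>s}$. Let $H$ have zero
diagonal and off-diagonal entries $e(x_i,x_j)$. We claim that with probability at least
$1-1/n$,
\begin{equation}\label{eq:design}
\Phi^\top\Phi\succeq\frac n3I,\qquad
\max_i\|H_{i\cdot}\|^2\le K^2:=2nt^2\Lambda+C\beta^2\log n,\qquad
\|H\|\le9ns .
\end{equation}
The first bound is \eqref{eq:rud} for the rows of $\Phi$, whose squared norms are at most
$\Lambda(s)$. The second is the scalar case of \eqref{eq:rud}, applied conditionally on
$x_i$; it fails with probability at most $n^{-9}$. Note that $K^2\log n=o(n^2s^2)$, because
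$nt^2\ge1$.

For the third bound, fix $S\subset\{1,\dots,n\}$. The vectors $e(x_i,\cdot)\in L^2(\mu)$ have
a second-moment operator of norm at most $s^2$. By \eqref{eq:rud}, the Gram matrix of those
with $i\in S$ has norm at most $2ns^2$, with probability at least $1-n^{-10}$. Given
$(x_i)_{i\in S}$, the columns of the block $H_{S,S^c}$ are i.i.d., and this Gram matrix is
their second-moment matrix. Replace by zero each column of norm exceeding $K$. This can only
decrease the second-moment matrix, and it changes nothing when the second bound in
\eqref{eq:design} holds. Applying \eqref{eq:rud} again gives
\[
\|H_{S,S^c}\|^2\le3n^2s^2+CK^2\log n\le4n^2s^2
\]
with probability at least $1-3n^{-9}$. The matrix $H$ is four times the average over $S$ of
these blocks, padded with zeros, and each block has norm at most $n\beta$. Hence
$\E(\|H\|-8ns)_+\le12\beta n^{-8}$, and Markov's inequality proves the claim.

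Fix labels satisfying \eqref{eq:design}. Put $B_{ij}=\rho f_s(x_i,x_j)$ for all $i,j$, and
$U=\Phi(\Phi^\top\Phi)^{-1/2}$. Then $\|U_{i\cdot}\|^2\le3\Lambda(s)/n$. The matrix
$E=\rho M-B$ is $\rho H$ plus a diagonal matrix of norm at most
$\rho\sqrt{\Lambda(s)}\le C\tau\sqrt{\Lambda/n}$. Thus
$\|E\|\le0.9\eta\tau+o(\tau)\le\eta\tau$, and Lemma \ref{lem:matrix} applies with
$\ell^2=C(\Lambda/n+\rho^2\beta^2\tau^{-2}\log n)$. By \eqref{eq:basic},
\[
tn\ell^2\le C\big(t\Lambda+n^{-1/2}\beta^2\log n\big)\le C\big(t\Lambda+n^{-1/4}b(t)\big).
\]
Replacing $f_s$ by $f_t$ costs at most $Ct\Lambda$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{thm:sbm}--\ref{thm:other}}

The following lemma controls $b$ and $\Lambda$ without any knowledge of the eigenfunctions.

\begin{lemma}\label{lem:approx}
Let $r\ge1$. Suppose that for each $x$ there is $w_x\in L^2(\mu)$ with $\|w_x\|_2^2\le r$
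such that $h_x=f(x,\cdot)-\calT w_x$ satisfies $\sup_y|h_x(y)|\le t\sqrt r$. Then
$\Lambda(t)\le5r$ and $b(t)\le5tr$.
\end{lemma}
\begin{proof}
We have $\phi_k(x)=\langle w_x,\phi_k\rangle+\langle h_x,\phi_k\rangle/\lambda_k$. By
Bessel's inequality,
\[
\sum_k\min\{1,\lambda_k^2/t^2\}\phi_k(x)^2\le2\|w_x\|_2^2+2\|h_x\|_2^2/t^2\le4r .
\]
Also $f(x,y)=\langle w_x,\calT w_y\rangle+\langle w_x,h_y\rangle+h_x(y)$. Let $P$ project
onto the eigenfunctions with $|\lambda_k|>t$, and let $\calT^+$ invert $\calT$ on that
space and vanish on its complement. Substituting the formula for $\phi_k$ into $f_t$ gives
\[
(f-f_t)(x,y)=\langle w_x,(I-P)\calT w_y\rangle+\langle w_x,(I-P)h_y\rangle+h_x(y)
-\langle Ph_x,w_y\rangle-\langle h_x,\calT^+h_y\rangle .
\]
Each of the five terms is at most $tr$ in absolute value.
\end{proof}

\paragraph{Block models.}
Take $w_x=k\one_{\{x\}}$, so that $h_x=0$ and $\|w_x\|_2^2=k$. Apply Lemma \ref{lem:approx}
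and Corollary \ref{cor:main}.

\paragraph{Smooth graphons, $p=\infty$.}
We use piecewise polynomials, as in \cite{Xu18}. Divide $\calX$ into $J^d$ equal cubes. Let
$w_x$ be the kernel at $x$ of the orthogonal projection onto piecewise polynomials of degree
less than $m$. The orthonormal Legendre polynomials $\mathsf p_j$ on $[0,1]$ satisfy
$\|\mathsf p_j\|_\infty=\mathsf p_j(1)=\sqrt{2j+1}$. Hence $\|w_x\|_2^2\le J^dm^{2d}$. As
$w_x$ is supported on one cube, $\|w_x\|_1\le m^d$. Since $w_x$ reproduces polynomials,
$|h_x(y)|$ is at most $1+m^d$ times the uniform error of any polynomial approximation of
degree less than $m$ to $f(\cdot,y)$ on that cube.

For $\calH(\alpha,L)$ take $m=\lfloor\alpha\rfloor+1$. Taylor's theorem gives
$|h_x|\le CJ^{-\alpha}$. Put
\begin{equation}\label{eq:r}
r_*=t^{-2d/(2\alpha+d)},\qquad\text{so that}\qquad
r_*^{-\alpha/d}=t\sqrt{r_*},\qquad tr_*=t^{\frac{2\alpha-d}{2\alpha+d}} .
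\end{equation}
With $J=\lceil r_*^{1/d}\rceil$, Lemma \ref{lem:approx} applies with $r=Cr_*$, and
$b(t)+t\Lambda(t)\lesssim tr_*$.

For $\calA(a,L)$ take $J=\lceil ead\rceil$ and $m=\lceil\log(1/t)\rceil$. The Taylor
remainder is at most $L(ad/J)^m\le Lt$, so Lemma \ref{lem:approx} applies with $r=Cm^{2d}$.

For $\calH_+(\alpha,L)$, both $b(t)$ and $t(\Lambda(t)-1)$ are at most
$\sup_x\sum_k\min\{\lambda_k,t\}\phi_k(x)^2$. Take $m=\lfloor\alpha\rfloor+1$. By Mercer's
theorem, the sum is at most
\[
2t\|w_x\|_2^2+2\sum_k\lambda_k\big(\phi_k(x)-\langle w_x,\phi_k\rangle\big)^2
=2t\|w_x\|_2^2+2h_x(x)-2\langle w_x,h_x\rangle\lesssim tJ^d+J^{-\alpha}.
\]
Choose $J=\lceil t^{-1/(\alpha+d)}\rceil$. In all three cases Corollary \ref{cor:main} gives
the stated bound.

\paragraph{H\"older graphons, $p<\infty$.}
Apply Lemma \ref{lem:det}(a), with $B$ the part of $\rho M$ whose eigenvalues exceed
$\eta\tau$ in absolute value. On $\calE$ this gives
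$\|\hat A-\rho M\|_F^2\lesssim\sum_i\min\{\tau^2,\rho^2\lambda_i(M)^2\}$. By
\cite[Proposition 1]{Xu18}, with eigenvalues ordered by decreasing modulus,
$n^{-2}\sum_{i>r}\E\lambda_i(M)^2\lesssim n^{-1}+r^{-2\alpha/d}$. Let
$\Delta=|\hat M_{ij}-M_{ij}|$ for a uniformly random pair $i\ne j$. Taking
$r=\lceil r_*\rceil$, we get $\E\Delta^2\lesssim t^2r_*$. Since $\Delta\le1$, it follows that
$R_p\le\|\Delta\|_{L^p}\lesssim(t^2r_*)^{1/p}$. This is the claim for $\alpha\le d/2$.

For $\alpha>d/2$, set $\Delta$ to zero off $\calE$ and off the event of Theorem
\ref{thm:main}. Then $R_p\le\|\Delta\|_{L^p}+2/n$. Let $q=p+\log r_*$, which is at most
$c\tau$ because $r_*\le N$. Theorem \ref{thm:main} and $1/\tau\le t$ give
$\|\Delta\|_{L^q}\lesssim tr_*$. Define $\theta$ by $1/p=\theta/2+(1-\theta)/q$, so that
$\theta/2\ge1/p-1/q$. By H\"older's inequality,
\[
\|\Delta\|_{L^p}\lesssim(t\sqrt{r_*})^\theta(tr_*)^{1-\theta}
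\le tr_*^{1-1/p+1/q}\le e\,tr_*^{1-1/p},
\]
which is the stated rate. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:sbm}--\ref{thm:other}}

We need two constructions. The first produces a nearly constant graphon on which
thresholding creates spikes.

\begin{lemma}\label{lem:spike}
Fix $c_0\in(0,1]$. Let $\psi=(\psi_1,\dots,\psi_r)^\top$ consist of functions
$\calX\to[0,1]$ that vanish outside disjoint sets of measure at most $1/r$, each equal to
$1$ on a set of measure at least $c_0/r$. Suppose $C\le r\le n/\log^2n$ and $t^2r\to0$.
There is a symmetric matrix $F$ with $\|F\|_{\max}\le Ct\sqrt r$ such that, for the graphon
$f(x,y)=\frac12+\psi(x)^\top F\psi(y)$, with probability tending to one,
\[
|\hat M_{ij}-M_{ij}|\ge c\min\{1,tr\}\quad\text{for at least }\ cn^2\max\{1/r,t^2r\}
\ \text{ pairs } i\ne j.
\]
If $tr\to0$, the displayed conclusion also holds for $F=(\eta tr/4)I$. The constants depend
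only on $c_0$ and $\delta$.
\end{lemma}
\begin{proof}
Let $\gamma=\eta/4$, $\theta=\gamma tr$ and $\epsilon=(c_0\gamma)^2/1280$. Let $s$ be the
largest power of two not exceeding $\max\{1,t^2r^2\}$, and let $m$ be the integer part of
$r/s$. The hypotheses make $m$ larger than any prescribed constant, and $r/2\le ms\le r$.

Choose an odd prime $\nu\in[\epsilon m/4,\epsilon m/2]$; then $\nu^2\ge m$. Consider the
$\nu^2$ unit vectors
\[
\nu^{-1/2}\big(e^{2\pi\mathrm i(uz^2+vz)/\nu}\big)_{z\in\mathbb Z_\nu},
\qquad u,v\in\mathbb Z_\nu .
\]
By the evaluation of Gauss sums, their pairwise inner products have modulus at most
$\nu^{-1/2}$. Let $G_0$ be the real part of the Gram matrix of any $m$ of them. Then
$\rank G_0\le2\nu\le\epsilon m$ and $\|I-G_0\|_{\max}\le2(\epsilon m)^{-1/2}$. Let $H_s$ be
the symmetric Sylvester--Hadamard matrix of order $s$, and define
\[
O=I_m\otimes H_s/\sqrt s,\qquad G=G_0\otimes H_s/\sqrt s,\qquad F=\theta(O-G),
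\]
padded with zeros to size $r\times r$. We have $\|O\|=1$, $\rank G\le\epsilon r$ and
$\|F\|_{\max}\le2\theta(\epsilon ms)^{-1/2}\le Ct\sqrt r$. For the last assertion of the
lemma, take $G=0$ instead; then $s=1$ and $F=\theta I$. In both cases $f$ takes values in
$[1/4,3/4]$ for large $n$.

Let $\Psi$ have rows $\psi(x_i)^\top$. By Chernoff's bound, with probability tending to one
each $\psi_u$ is nonzero at no more than $2n/r$ labels and equals $1$ at no fewer than
$c_0n/(2r)$. Work on this event and on $\calE$. Then $\|\Psi\|^2\le2n/r$. Set
\[
B=\rho\big(\tfrac12\one\one^\top-\theta\Psi G\Psi^\top\big),\qquad\rank B\le2\epsilon r .
\]
The matrix $\rho M-B$ is $\rho\theta\Psi O\Psi^\top$ plus a diagonal matrix of norm at most
$\rho$. Its norm is therefore at most $2\gamma\tau+\rho\le\eta\tau$. Lemma \ref{lem:det}(a)
gives $\|\tilde M-B/\rho\|_F^2\le16\epsilon n^2t^2r$. So the number of pairs with
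$|\tilde M_{ij}-B_{ij}/\rho|\ge\theta/(2\sqrt s)$ is at most
\[
\frac{64\epsilon n^2s}{\gamma^2r}=\frac{c_0^2n^2s}{20r}.
\]
On the other hand, $O$ has $ms^2\ge rs/2$ entries equal to $\pm s^{-1/2}$. Each accounts
for at least $c_0^2n^2/(5r^2)$ ordered pairs $i\ne j$ with
$|M_{ij}-B_{ij}/\rho|=\theta/\sqrt s$. This leaves at least $c_0^2n^2s/(20r)$ pairs with
$|\tilde M_{ij}-M_{ij}|\ge\theta/(2\sqrt s)$. After clipping, their errors are still at least
$\min\{\theta/(2\sqrt s),1/4\}$. Finally, $\theta/\sqrt s\asymp\min\{1,tr\}$ and
$s/r\asymp\max\{1/r,t^2r\}$.
\end{proof}

The second construction accounts for the term $(\log n)/\tau$. We plant two unusual
vertices, and Lemma \ref{lem:matrix} shows that USVT reproduces the unusual edge probability
between them. The planting is statistically undetectable, so USVT must report such a pair
even when none was planted.

\begin{lemma}\label{lem:noise}
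Let $|\phi|\le1$, $\int\phi\,d\mu=0$ and $\int\phi^2d\mu\ge1/3$. There is a constant
$K=K(\delta)$ such that $f(x,y)=\frac12+Kt\,\phi(x)\phi(y)$ satisfies
$R_\infty(f)\ge c\min\{1,(\log n)/\tau\}-Ct$.
\end{lemma}
\begin{proof}
Let $K=\max\{1,216C_1\}$ and $\omega=\min\{1,(\log n)/\tau\}/(24K)$, and define $h>0$ by
$Kth^2=\omega$. It suffices to prove $R_\infty\ge\omega/4$ when $h\ge1$. Let
$v_i=\phi(x_i)$. With probability tending to one, the Gram matrix of $\one$ and $v$ is at
least $(n/4)I$. Fix labels for which this holds, and let $\P_0$ be the conditional law of
$A$.

For $1\le l\le n/2$, obtain $v^l$ from $v$ by increasing the absolute values of coordinates
$2l-1$ and $2l$ by $h$, keeping their signs (zero counts as positive). Let
$M^l_{ij}=\frac12+Kt\,v_i^lv_j^l$ for $i\ne j$, and let $\P_l$ be the corresponding law of
$A$. The off-diagonal entries of $M$ and $M^l$ lie in $[1/4,3/4]$, since
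$Kt(1+h)^2\le4\omega\le1/4$. At the pair $\{2l-1,2l\}$ the two matrices differ by at least
$\omega$. At the other pairs meeting $\{2l-1,2l\}$ they differ by at most $Kth$, and
elsewhere they agree.

Apply Lemma \ref{lem:matrix} under $\P_l$, with
$B=\rho(\frac12\one\one^\top+Kt\,v^l(v^l)^\top)$, so that $E$ is diagonal and
$\|E\|\le\rho$. The Gram matrix of $\one$ and $v^l$ is at least $(n/4-4)I\succeq(n/5)I$, so
we may take $\ell=5h/\sqrt n$. For $i\ne j$ we get
\[
\|(\tilde M_{ij}-M^l_{ij})\one_\calE\|_{L^2}\le C_1(25th^2+2/\tau)\le27C_1\omega/K\le\omega/8,
\]
where $\calE$ now refers to $M^l$. By Chebyshev's inequality at the planted pair, the event
$\mathcal B=\{\max_{i\ne j}|\hat M_{ij}-M_{ij}|\ge\omega/2\}$ has
$\P_l(\mathcal B)\ge0.9$ for every $l$.

Let $L_l=d\P_l/d\P_0$. Since $M_{ij}(1-\rho M_{ij})\ge1/6$,
\[
\E_0L_lL_{l'}=\prod_{i<j}\Big(1+
\frac{\rho(M^l_{ij}-M_{ij})(M^{l'}_{ij}-M_{ij})}{M_{ij}(1-\rho M_{ij})}\Big)
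\le\begin{cases}
\exp(12K\tau\omega+6)\le e^6\sqrt n, & l=l',\\
\exp(24Kt\omega)=1+o(1), & l\ne l'.
\end{cases}
\]
In the second case only four factors differ from one. Hence the average of the $\P_l$ has
$\chi^2$ divergence $o(1)$ from $\P_0$, and $\P_0(\mathcal B)\ge0.9-o(1)$.
\end{proof}

For block models, apply Lemma \ref{lem:noise} with $\phi=\pm1$ on equally many blocks and
$\phi=0$ on at most one block. On the cube, let $\phi(x)$ be twice the first coordinate of
$x$ minus one. The resulting graphon belongs to all three smooth classes once $t$ is small.
It remains to prove the lower bounds without the term $(\log n)/\tau$. These are all at
least of order $t$, so they absorb the loss of $Ct$ in Lemma \ref{lem:noise}.

\paragraph{Block models.}
Let $r=\min\{k,\lceil1/t\rceil\}$. Take the $\psi_u$ to be indicators of $r$ disjoint groups
of blocks, each of size the integer part of $k/r$. Lemma \ref{lem:spike} with $c_0=1/2$
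gives $R_\infty\gtrsim\min\{1,kt\}$.

\paragraph{H\"older graphons.}
Fix a $C^\infty$ function with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal
to $1$ on $[1/4,3/4]^d$. Let the $\psi_u$ be its rescaled copies on $r=J^d$ equal cubes. The
supports are disjoint, so $f(\cdot,y)$ has H\"older constant at most
$CJ^\alpha\|F\|_{\max}\le CtJ^{\alpha+d/2}$. This is at most $L$ when $J$ is the integer
part of $c\,r_*^{1/d}$ with $c$ small. Then $r\asymp r_*\le n^{d/(2\alpha+d)}$ and
$t^2r\to0$. Lemma \ref{lem:spike} gives
\[
R_p\gtrsim\min\{1,tr_*\}\,\max\{1/r_*,t^2r_*\}^{1/p},\qquad2\le p\le\infty .
\]
By \eqref{eq:r}, these are the rates in Theorem \ref{thm:holder}.

For $\calH_+(\alpha,L)$ use $F=(\eta tr/4)I$, which makes $\calT$ positive semidefinite. The
H\"older constant is now at most $CtJ^{\alpha+d}$. We may thus take
$J\asymp t^{-1/(\alpha+d)}$, which gives $R_\infty\gtrsim tr\asymp t^{\alpha/(\alpha+d)}$.

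\paragraph{Analytic graphons.}
Let $\phi$ be the $d$-fold tensor product of the polynomial
\[
\mathsf q=(m^2+2m)^{-1/2}\sum_{j=1}^m\sqrt{2j+1}\,\mathsf p_j .
\]
Then $\int\phi=0$, $\|\phi\|_2=1$, and $\|\phi\|_\infty^2=D:=(m^2+2m)^d$, attained at
$(1,\dots,1)$. Markov's inequality $\|\mathsf q'\|_\infty\le2m^2\|\mathsf q\|_\infty$ shows
that $\phi\ge\sqrt{D/2}$ on a corner cube of side $c/m^2$. By Bernstein's bound on the growth
of polynomials off an interval and Cauchy's estimate,
$\|\mathsf q^{(j)}\|_\infty\le j!\,C^m$; these derivatives vanish for $j>m$. Hence, if $m$ is
the integer part of $c\log(1/t)$ with $c$ small, then
$f(x,y)=\frac12+\gamma t\,\phi(x)\phi(y)$ lies in $\calA(a,L)$ for every $\gamma\in(0,1)$.

For this graphon $f_t=\frac12$, $b(t)=\gamma tD$ and $\Lambda(t)=2+\gamma^2D$. Since
$D\to\infty$, the bound in Theorem \ref{thm:main} with $q=2$ is at most $\gamma tD/8$ for a
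small constant $\gamma$. With probability tending to one, two labels $x_i,x_j$ fall in the
corner cube, and then $M_{ij}\ge\frac12+\gamma tD/2$. By Chebyshev's inequality,
$\hat M_{ij}\le\frac12+\gamma tD/4$ with conditional probability at least $3/4-1/n$.
Therefore $R_\infty\gtrsim tD\asymp t\log^{2d}(1/t)$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Fix $0<\gamma<\min\{d/2,\,d-2\alpha\}$. Let $m$ range over one representative of each pair
$\pm m$ in $\mathbb Z^d\setminus\{0\}$, and write $|m|=\|m\|_\infty$. Take independent
$\xi_m\sim\mathrm{Bern}(|m|^{-\gamma})$ and put
\[
a_m=|m|^{-d}\big(1-|m|^\gamma\xi_m\big),\qquad
h_j(z)=\sum_{2^j\le|m|<2^{j+1}}a_m\cos(2\pi m\cdot z),\qquad j\ge0 .
\]
The $a_m$ are centered, with $|a_m|\le|m|^{\gamma-d}$ and variance at most
$|m|^{\gamma-2d}$. By Bernstein's inequality for derivatives of trigonometric polynomials,
$\|h_j\|_\infty$ is at most twice the maximum of $|h_j|$ on a fixed grid of $C2^{jd}$
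points. Bernstein's tail bound, a union bound and the Borel--Cantelli lemma then provide a
realization and a constant $C$ such that, for all $j$,
\begin{equation}\label{eq:shell}
\|h_j\|_\infty\le C(j+1)2^{-j(d-\gamma)/2},\qquad
\sum_{2^j\le|m|<2^{j+1}}\xi_m\le C2^{j(d-\gamma)} .
\end{equation}
Fix this realization. The H\"older constant of $h_j$ is at most
$C2^{j\alpha}\|h_j\|_\infty$, which is summable. So for a small constant $\sigma>0$,
\[
f(x,y)=0.95+2\sigma\sum_{j\ge0}h_j(x-y)
\]
belongs to $\calH(\alpha,L)$ and takes values in $[0.9,1]$. Its eigenvalues are $0.95$ and
the numbers $\sigma a_m$, the latter with eigenfunctions $\sqrt2\cos(2\pi m\cdot x)$ and
$\sqrt2\sin(2\pi m\cdot x)$. Separating $\xi_m=0$ from $\xi_m=1$ and using
\eqref{eq:shell}, we get
\[
\Lambda(t)\le2+C\sum_{j\ge0}\Big(\min\{2^{jd},2^{-jd}t^{-2}\}
+\min\{2^{j(d-\gamma)},2^{-j(d-\gamma)}t^{-2}\}\Big)\le C/t .
\]

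Next we compute $f_t$. Let $D_1=(\sigma/t)^{1/d}$, and let $D_2$ be the smallest power of
two with $\sigma D_2^{\gamma-d}\le t$. Every frequency with $|m|\ge D_2$ is discarded in
$f_t$. The sum over all $|m|<D_2$ is $O(1)$ by \eqref{eq:shell}. Among these frequencies,
those with $\xi_m=0$ are discarded exactly when $|m|\ge D_1$. There are only $O(1/t)$ with
$\xi_m=1$, so adding or removing a term of size $O(t)$ for each of them changes a sum by
$O(1)$. Consequently, uniformly in $x$ and $y$,
\[
f_t(x,y)=O(1)-2\sigma\sum_{D_1\le|m|<D_2}|m|^{-d}\cos\big(2\pi m\cdot(x-y)\big).
\]
For small $t$ we have $\sum_{D_1\le|m|<D_2}|m|^{-d}\asymp\log(1/t)$. Hence
$b(t)=O(\log n)$, and
\begin{equation}\label{eq:dip}
f_t(x,y)\le-c\log(1/t)\qquad\text{whenever }\|x-y\|_\infty\le1/(6dD_2).
\end{equation}

For all $t\ge n^{-1/2}$ we have $D_2^d\le Cn^{d/(2d-2\gamma)}=o(n)$. Divide $\calX$ into
$o(n)$ cubes of side at most $1/(6dD_2)$, using the largest such $D_2$. Only $o(n)$ labels
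are alone in their cube. For every other vertex $i$, \eqref{eq:dip} applies to
$(x_i,x_{j(i)})$ at all the thresholds under consideration.

Apply Theorem \ref{thm:main} with $q=2$ at each of the $O(\log n)$ levels
$\tau_l=2^l(1+\delta)\kappa\sqrt N\le\bar\tau$. Its bound is $O(1)$ at every level, and the
events for the labels hold together with probability tending to one. Fix such labels and a
vertex $i$ as above. By Chebyshev's inequality, the conditional probability that $\calE$
holds and that some rule in the stated range gives $\tilde M_{i,j(i)}\ge0$ is at most
\[
\sum_l\frac C{\log^2(N/\tau_l)}\le\frac C{\log(N/\bar\tau)}\to0 .
\]
Markov's inequality, applied to the number of vertices for which this happens, completes
the proof. \qed

\section{Conclusions and future work}

We have determined the worst-case entrywise error of USVT, up to constants, for block models
and for H\"older, positive semidefinite and analytic graphons. Two effects are absent from
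the mean-squared theory. Thresholding can undo cancellations between eigenvalues of opposite
signs, and this destroys entrywise consistency when $\alpha\le d/2$. In addition, an
eigenvalue near the threshold turns chance fluctuations at two vertices into an error of
order $(\log n)/\tau$ on the link between them.

Our lower bounds concern thresholding rules and are not minimax bounds. We do not know
whether the barrier at $d/2$ holds for every estimator that has the same eigenvectors as
$A$. It also remains to decide whether the single-graphon failure in Theorem
\ref{thm:fixed} occurs at $\alpha=d/2$, and to find the rates when the density of the labels
is allowed to vanish.

\end{document}
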